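# The Cost of Treating Implicit Exploration as Random Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A log written by a sequence of deterministic policies is often analyzed as though one randomized policy, their average, had written it. The two logs agree in expectation but not in distribution. We ask how many events must be given up to make them agree in distribution when the policies are unknown.

Suppose $n$ policies share $T$ events equally, at most $k$ actions are used on any input, and each of these is used by at least a $\tau$ fraction of the policies, with $\tau n\ge\log^2T$. For $k\le\tau n$ the optimal cost is $\Theta(n+\sqrt{kT/\tau})$. When the first term dominates and $k$ grows, it is asymptotically one event per policy.

For larger $k$ the cost climbs a staircase. With long runs it is $(\zeta+o(1))\sqrt{nT}$, where $\zeta$ passes through the largest zeros $1,\sqrt3,\sqrt{3+\sqrt6},\dots$ of the Hermite polynomials, jumping whenever $k$ passes an odd power of $\tau n$.

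## 1 The Problem

Consider an advertising system that never randomizes but is updated daily. A page receives one ad on Monday and another on Tuesday, so the accumulated log contains exploration. Strehl, Langford and Kakade (2010) showed how to learn from such a log. Their starting point is that their importance-weighted estimator has the same expectation as it would if every action had been drawn from the average of the daily policies.

That identity concerns one statistic. Many other procedures, including the bootstrap and the replay evaluation of learning algorithms (Li et al., 2011), have guarantees stated for IID events. It would be useful to inherit all such guarantees at once.

### The conversion problem

A *converter* reads a log of $T$ events, without being told the policies, and outputs $m$ events. The output must be close in total variation to $m$ IID events from the average policy. Any algorithm run on it then keeps its IID guarantee, with that distance added to its failure probability. We study the least possible *cost* $T-m$.

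### Approaches that fall short

1. *Shuffling.* If each day uses a single action, a shuffled subsample is a draw without replacement from an urn. Its action counts have variance too small by a factor of about $1-m/T$. Finite de Finetti theorems (Stam, 1978; Diaconis and Freedman, 1980) and their extension to permutation mixtures (Han and Niles-Weed, 2024) are the closest earlier results. Their error can vanish in this example only if almost the whole log is discarded.

2. *Poissonization.* Taking a Poisson number of events from each day is exact, as Garg et al. (2023) note in their study of testing with heterogeneous samples. But a day holds only $b$ events. Keeping all $n$ counts below $b$ costs order $n\sqrt{b\log n}$ for long days, and almost everything for short ones.

3. *Rejection sampling.* Replay methods (Li et al., 2011; Dudík et al., 2012) need the logging probabilities, which are unavailable here.

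4. *Analyzing each task separately.* Estimators for multiple loggers (Agarwal et al., 2017; Kallus et al., 2021) and the testers of Garg et al. handle particular tasks. They do not provide a general reduction.

### Our Approach

Our converters have three steps.

1. For each day, independently draw a count from a law $\nu$ on $\{0,\dots,b\}$ whose first few moments are those of a Poisson law.
2. Keep that many of the day's events.
3. Shuffle the retained events and output the first $m$.

This raises three questions.

1. *How many moments are needed?* Each decision in the log is shared by many days, which conceals the individual counts. Section 3.1 shows how concealment improves with each matched moment.
2. *What do the moments cost?* A count with mean $\lambda$ has variance at most $\lambda(b-\lambda)$, so matching the variance forces $\lambda\le b-1$. The same number appears in the stratified bootstrap (Rao and Wu, 1988). Section 3.2 builds laws that match further moments as cheaply as possible.
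3. *Could a converter do better by reading the events?* Section 3.3 shows that in the worst case it cannot.

## 2 Formal Problem Setup and Assumptions

Let $D$ be a distribution on pairs $(x,\vec r)$, where $x$ lies in an infinite input space and $\vec r\in[0,1]^{\mathcal A}$. Fix deterministic policies $\pi_1,\dots,\pi_n$. Day $i$ produces $b$ events $(x,a,r_a)$, with $(x,\vec r)\sim D$ drawn independently and $a=\pi_i(x)$. Thus $T=nb$. The average policy and the feasible set are
$$\pi(a|x)=\frac1n\sum_i I(\pi_i(x)=a),\qquad C(x)=\{a:\pi(a|x)>0\}.$$
Let $P$ be the law of an event with $(x,\vec r)\sim D$ and $a\sim\pi(\cdot|x)$.

An instance is *admissible* if, for every $x$, we have $|C(x)|\le k$ and $\pi(a|x)\ge\tau$ for all $a\in C(x)$. Every logged decision is then shared by at least
$$d=\tau n$$
days. We assume
$$2\le k\le\min\{|\mathcal A|,1/\tau\},\qquad \tau\le 1/4,\qquad d\ge\log^2T.$$
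Limits are taken as $n\to\infty$, and $b,k,\tau$ may vary with $n$. We write $f\ll g$ for $f/g\to0$.

### The cost of conversion

Fix $\varepsilon\in(0,1/4]$. A converter is any randomized map from chronological logs to lists of $m\le T$ events. It may depend on $n,b,k,\tau$. Let $L$ be the least value of $T-m$ for which some converter is within total variation $\varepsilon$ of $P^{\otimes m}$ on every admissible instance. This is a question about deficiency in the sense of Le Cam (1964).

Write $\mathsf p_\lambda$ for the Poisson law with mean $\lambda$. A finitely supported law on the integers is *$j$-matched* if its first $j$ moments equal those of $\mathsf p_\lambda$, where $\lambda$ is its mean. Define

- $\lambda_{b,j}$, the largest mean of a $j$-matched law on $\{0,\dots,b\}$, which exists by compactness;
- $\zeta_J$, the largest zero of the monic Hermite polynomial $\mathrm{He}_J$ for the standard normal law.

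## 3 Theoretical Results

The cost behaves differently on the two sides of $k=d$.

**Theorem 3.1.** *If $k\le d$, then*
$$L=\Theta\big(n+\sqrt{kT/\tau}\big).$$
*If moreover $k\to\infty$ and $\sqrt{kT/\tau}\ll n$, then $L=(1+o(1))\,n$.*

**Theorem 3.2.**

*(a) Fix $J\ge2$. If $b\to\infty$ and $d^{2J-3}\ll k\ll d^{2J-1}$, then*
$$L=(\zeta_J+o(1))\sqrt{nT}.$$

*(b) Fix $b\ge j\ge2$. If $d^{j-2}\ll k\ll d^{j-1}$, then*
$$L=(b-\lambda_{b,j}+o(1))\,n.$$

Both the charge per day and the staircase come from not knowing the policies, as the following comparison shows.

**Theorem 3.3.** *A converter that is given $\pi_1,\dots,\pi_n$ can achieve cost $O(\sqrt{T\log T/\tau})$.*

*Proof.* Read the events in random order. When $t$ remain, let $\pi^{(t)}$ be the average of their policies, and put $\delta_t=\min\{1,2\sqrt{\log T/(\tau t)}\}$. Accept the next event with probability
$$\min\{1,(1-\delta_t)\pi(a|x)/\pi^{(t)}(a|x)\}.$$
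Chernoff's bound holds without replacement (Hoeffding, 1963). So each feasible pair has $\pi^{(t)}(a|x)<(1-\delta_t)\pi(a|x)$ with probability at most $T^{-2}$.

Summing over steps, the process is within $1/T$ of one that independently emits a fresh draw from $P$ with probability $1-\delta_t$. That process rejects $\sum_t\delta_t\le4\sqrt{T\log T/\tau}$ events on average. Apply Markov's inequality. ∎

The rest of this section proves Theorems 3.1 and 3.2. Constants $c,C>0$ may change from line to line. They depend only on $j$, $\varepsilon$ and parameters declared fixed, and $j\ge2$ throughout.

### 3.1 Replacing Counts by Poisson Counts

A *$(k,d)$-system* is a list of at most $n$ sub-probability vectors $P_i$ on a finite set of cells, such that $p_*=\max_iP_i$ and $\mu=\sum_iP_i$ satisfy
$$\sum_zp_*(z)\le k,\qquad d\,p_*\le\mu .$$
Here $d$ may be any positive real, and cells with $\mu(z)=0$ are ignored. A draw from $P_i$ is lost with the missing probability.

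Let $\nu$ be a law on the nonnegative integers with mean $\lambda$. Take independent counts $N_i\sim\nu$, and form the histogram of $N_i$ draws from each $P_i$. Poisson counts would give $\mathrm{Poi}(\lambda\mu)$, the vector with independent Poisson coordinates of means $\lambda\mu(z)$. Let $e(\nu,d)$ be the supremum, over $(k,d)$-systems, of the total variation distance between these two histograms. Put
$$\eta_j=\sqrt{k/d^{\,j-1}}.$$

**Lemma 3.1.** *If $\nu$ is supported on $\{0,\dots,b\}$ and $e(\nu,d)\le\varepsilon/2$, then $L\le(b-\lambda)n+\sqrt{2T/\varepsilon}+1$.*

*Proof.* Use the three-step converter with $m=\max\{0,\lfloor\lambda n-\sqrt{2T/\varepsilon}\rfloor\}$. If too few events are retained, output anything.

On any finite partition of the event space, the daily event laws form a $(k,d)$-system. A shuffled $\mathrm{Poi}(\lambda\mu)$ histogram is a list of IID draws from $\mu/n$ of length $\mathrm{Poi}(\lambda n)$. By Chebyshev's inequality this length is below $m$ with probability at most $\varepsilon/2$. Hence the output is within $\varepsilon$ of $P^{\otimes m}$ on every finite product partition. These partitions generate the product $\sigma$-field, so the bound holds in total variation. ∎

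Let $\nu$ be $j$-matched, and define
$$\sigma(v)=\sum_{y>v}\binom{y-v-1}{j-1}(\mathsf p_\lambda-\nu)(y)=-\sum_{y\le v}\binom{y-v-1}{j-1}(\mathsf p_\lambda-\nu)(y).\tag{1}$$
The sums agree because the binomial coefficient is a polynomial in $y$ of degree $j-1$. In particular, $\sigma$ vanishes to the left of both supports. With $\Delta g(v)=g(v+1)-g(v)$, the discrete Taylor formula gives, for $g$ of polynomial growth,
$$\sum_y(\mathsf p_\lambda-\nu)(y)g(y)=\sum_v\sigma(v)\Delta^jg(v).\tag{2}$$
Taking $g(y)=y^j$ shows that $\sum_v\sigma(v)=0$. Set
$$\Gamma_j(\nu)=\sum_v\frac{\sigma(v)^2}{\nu(v)+\mathsf p_\lambda(v)},$$
with $0/0=0$.

The next lemma says that a Poisson background hides the difference between $\nu$ and $\mathsf p_\lambda$. Its proof is a discrete analogue of arguments with Stein kernels (Ledoux, Nourdin and Peccati, 2015; Fathi, 2021). It allows negative counts, which we will need.

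**Lemma 3.2.** *Take a $(k,d)$-system, a set $S$ of its days, a $j$-matched law $\nu$, and integers $o_i\ge0$ with $o_i+\min\operatorname{supp}\nu\ge0$. Let $H$ be the histogram of $o_i+N_i$ draws from each $P_i$, $i\in S$, with independent $N_i\sim\nu$. Define $H'$ likewise with $N_i\sim\mathsf p_\lambda$. If $\Pi\sim\mathrm{Poi}(\Lambda)$ is independent of them and $\Lambda\ge\alpha\mu$, then*
$$\mathrm{TV}(H+\Pi,H'+\Pi)\le C\sqrt{\Gamma_j(\nu)/\alpha^j}\;\eta_j .$$

*Proof.* Assume $\Gamma_j(\nu)<\infty$. Let $H_t$ use counts from $\nu_t=(1-t)\nu+t\mathsf p_\lambda$. For $|f|\le1$, put $F(t)=\mathbb Ef(H_t+\Pi)$. Let $\nabla_zf$ be the change in $f$ when one point is added to cell $z$, and let $\nabla_i=\sum_zP_i(z)\nabla_z$.

Differentiate the product law of the counts and apply (2) to each day. With $\gamma=\sigma/\nu_t$,
$$F'(t)=\mathbb E\sum_{i\in S}\gamma(N_i)\nabla_i^jf(H_t+\Pi)=\mathbb E\sum_{\mathbf z}K(\mathbf z)\nabla_{z_1}\cdots\nabla_{z_j}f(H_t+\Pi),$$
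where $K=\sum_{i\in S}\gamma(N_i)P_i^{\otimes j}$.

Write $\Lambda(\mathbf z)=\prod_l\Lambda(z_l)$. The Poisson chaos isometry (Last and Penrose, 2011, Theorem 1.1) implies that every bounded $g$ satisfies
$$\sum_{\mathbf z}\Lambda(\mathbf z)\big(\mathbb E\nabla_{z_1}\cdots\nabla_{z_j}g(\Pi)\big)^2\le j!\,\mathbb Eg(\Pi)^2 .$$
Apply this conditionally on $H_t$ and the counts, and use Cauchy–Schwarz. The variables $\gamma(N_i)$ are independent and centered, so
$$F'(t)^2\le j!\,\mathbb E\sum_{\mathbf z}\frac{K(\mathbf z)^2}{\Lambda(\mathbf z)}=j!\,\mathbb E_{\nu_t}[\gamma^2]\sum_{i\in S}a_i^j,\qquad a_i=\sum_z\frac{P_i(z)^2}{\Lambda(z)}.$$
We have $a_i\le1/(\alpha d)$ and $\sum_ia_i\le k/\alpha$. Also $\mathbb E_{\nu_t}[\gamma^2]\le\Gamma_j(\nu)/\min\{t,1-t\}$. Integrating $|F'|$ over $(0,1)$ finishes the proof. ∎

**Lemma 3.3.** *Fix $K$. Let $\nu$ be $j$-matched with mean $\lambda\ge1/2$ and no mass above $\lambda+K\sqrt\lambda$. Put $\rho(v)=\sum_{y\le v}(v-y+1)^{j-1}\nu(y)$. Then*
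$$\Gamma_j(\nu)\le C\lambda^j+2\sum_{v<\lambda}\frac{\rho(v)^2}{\nu(v)+\mathsf p_\lambda(v)} .$$
*If $\nu$ also has no mass below $\max\{0,\lambda-K\sqrt\lambda\}$, then $\Gamma_j(\nu)\le C\lambda^j$.*

*Proof.* Use the first sum in (1) for $v\ge\lambda$ and the second for $v<\lambda$. The coefficients have absolute value at most $(|y-v|+1)^{j-1}$.

From $\mathsf p_\lambda(y+1)/\mathsf p_\lambda(y)=\lambda/(y+1)$, moving $t$ steps further from $\lambda$ multiplies the Poisson mass by at most $Ce^{-ct/\sqrt\lambda}$. So the Poisson part of $\sigma(v)$ is at most $C\lambda^{j/2}\mathsf p_\lambda(v)$ in absolute value.

At nonnegative integers within $K\sqrt\lambda$ of $\lambda$, we have $\mathsf p_\lambda(v)\ge c/\sqrt\lambda$. For $v\ge\lambda$, the part from $\nu$ vanishes outside this window and is at most $C\lambda^{(j-1)/2}$ inside it. It therefore obeys the same bound as the Poisson part. For $v<\lambda$, the part from $\nu$ is at most $\rho(v)$, and the window argument applies under the extra hypothesis. Now square and sum. ∎

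A real log has no Poisson background, but some days can imitate one for the others. Splitting off a smoothing component is a familiar device; see Bally and Caramellino (2016).

**Lemma 3.4.** *Fix $\theta\in(0,1/2]$. Let $\nu$ be a $j$-matched law on the nonnegative integers with mean $\lambda$. Suppose $\nu\ge\theta\nu'$ for a law $\nu'$ with mean $\lambda'>0$. Then*
$$e(\nu,d)\le2e(\nu',\theta d/4)+C\sqrt{\Gamma_j(\nu)/\lambda'^{\,j}}\;\eta_j+C\lambda\eta_j^2 .$$

*Proof.* Divide the days between $S_1$ and $S_2$ by fair coins. Put each day of $S_2$ in $S'$ with probability $\theta$. Days in $S'$ draw their counts from $\nu'$, and the other days of $S_2$ from $(\nu-\theta\nu')/(1-\theta)$. Write $\mu_S=\sum_{i\in S}P_i$.

We first make the counts in $S_1$ Poisson. Call a cell bad if $\mu_{S'}(z)<\theta\mu(z)/4$. Chernoff's bound gives
$$\mathbb E\mu(\text{bad})\le\sum_z\mu(z)e^{-\theta\mu(z)/(16p_*(z))}\le k\sup_{t\ge d}te^{-\theta t/16}\le C\eta_j^2 .$$
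Given the sets, every count has mean at most $\lambda/\theta$. Deleting the bad cells therefore costs at most $C\lambda\eta_j^2$ on average.

On the remaining cells, $S'$ is a $(k,\theta d/4)$-system. Replace its histogram by $\mathrm{Poi}(\lambda'\mu_{S'})$ on both sides of the comparison, at cost $2e(\nu',\theta d/4)$. Then apply Lemma 3.2 to $S_1$ with $\alpha=\theta\lambda'/4$.

Next we make the counts in $S_2$ Poisson. Condition only on $S_1$, which now supplies the background $\mathrm{Poi}(\lambda\mu_{S_1})$. Delete the cells with $\mu_{S_1}<\mu/4$ as before. Apply Lemma 3.2 with $\alpha=\lambda/4\ge\theta\lambda'/4$. ∎

### 3.2 Constructing the Converters

We begin with short days. Iterating Lemma 3.4 removes the need for any background.

**Lemma 3.5.** *There is a $j$-matched law on $\{0,\dots,j\}$ with mean $1/2$ and full support, and $\lambda_{b,j}\ge1$ for $b\ge j$. Any fixed $j$-matched law $\nu$ on the nonnegative integers that has mean at least $1/2$ and is positive on $\{0,\dots,j\}$ satisfies $e(\nu,d)\le C\eta_j$.*

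*Proof.* For $0<\lambda\le1$ and $0\le v\le j$, define
$$\chi_\lambda(v)=\frac{\lambda^v}{v!}\sum_{l=0}^{j-v}\frac{(-\lambda)^l}{l!}.$$
This lies between $(1-\lambda)\lambda^v/v!$ and $\lambda^v/v!$. Moreover,
$$\sum_v\chi_\lambda(v)(1+u)^v=\sum_{l\le j}\frac{(\lambda u)^l}{l!}.$$
So $\chi_\lambda$ is a $j$-matched law with mean $\lambda$, which proves the first sentence.

By (2), its kernel satisfies $\sum_v\sigma(v)(1+u)^v=\sum_{l\ge1}\lambda^{j+l}u^l/(j+l)!$. Comparing coefficients gives $|\sigma(v)|\le3\lambda^{j+v}/v!$, so $\Gamma_j(\chi_\lambda)\le C\lambda^{2j}$.

For $\lambda\le1/2$ we have $\chi_\lambda\ge\frac12\chi_{\lambda/8^j}$. Lemma 3.4 yields
$$e(\chi_\lambda,d)\le2e(\chi_{\lambda/8^j},d/8)+C\lambda(\eta_j+\eta_j^2).$$
Each iteration multiplies the last term by at most $2\cdot8^{-j}\cdot8^{j-1}=1/4$. The remainder after $R$ iterations is at most $2^R\cdot2n\lambda8^{-jR}$, by bounding the probability that either histogram is nonempty. This tends to zero. Since distances are at most one, $e(\chi_{1/2},d)\le C\eta_j$.

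Finally, $\nu\ge\theta\chi_{1/2}$ for some $\theta>0$, and $\Gamma_j(\nu)<\infty$ by Lemma 3.3. Apply Lemma 3.4 once more. ∎

For long days, matching Poisson moments becomes a classical one-sided moment problem for the normal law (see Karlin and Studden, 1966). Let $G$ be standard normal.

**Lemma 3.6.** *Fix $J$ and $\delta>0$. For all large integers $\beta$, there is a $2J$-matched law $\nu$ on $\{0,\dots,\beta\}$ with mean $\lambda=\beta-(\zeta_J+\delta)\sqrt\beta$ and $\Gamma_j(\nu)\le C\beta^j$ for $2\le j\le2J$.*

*Proof.* Let $q\ne0$ be a polynomial of degree at most $2J$ that is nonnegative on $(-\infty,\zeta_J+\delta/2]$. Its coefficient $a$ of degree $2J$ is nonnegative. Gauss quadrature, applied to $q-a\mathrm{He}_J^2$, shows that $\mathbb Eq(G)$ equals $aJ!$ plus a positive combination of the values of $q$ at the zeros of $\mathrm{He}_J$. If this vanished, $q$ would have degree below $2J$ and $J$ double zeros. Hence $\mathbb Eq(G)>0$.

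By separation, $(\mathbb EG,\dots,\mathbb EG^{2J})$ is interior to the convex hull of the curve $(t,\dots,t^{2J})$, $t\le\zeta_J+\delta/2$. It is therefore interior to the hull of finitely many points of the curve, with parameters $t_l$. This property survives small perturbations of those points and of the moment vector.

Round each $\lambda+t_l\sqrt\lambda$ to an integer. For large $\beta$ these integers lie in $[0,\beta]$. Standardized Poisson moments converge to normal moments, so these integers support a $2J$-matched law. Lemma 3.3 bounds $\Gamma_j$. ∎

We now build counts as sums of independent layers, with the small layers serving as background for the large ones.

**Lemma 3.7.** *For every integer $\beta\ge j$ there is a law $\nu$ on $\{0,\dots,\beta\}$, with mean at least $\max\{c\beta,\beta-C\sqrt\beta\}$, such that $e(\nu,d)\le C\eta_j$ whenever $d\ge\log^2\beta$.*

*Proof.* Below a large constant, use $\chi_{1/2}$. Above it, add two independent counts: the one constructed for $\lfloor\beta/2\rfloor$, and a $(j+1)$-matched count for $\lceil\beta/2\rceil$ from Lemma 3.6. The shortfalls in the mean form a geometric series, which gives the claimed mean.

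Once the first summand has been made Poisson, it provides a background with $\alpha\ge c\beta$. Lemma 3.2, at order $j+1$, replaces the second summand at cost $C\eta_{j+1}=C\eta_j/\sqrt d$. There are $O(\log\beta)=O(\sqrt d)$ levels, and the bottom level costs $C\eta_j$. ∎

When $k\ll d$, the counts can be strongly skewed. This trades some accuracy for a smaller shortfall.

**Lemma 3.8.** *There is $c_0>0$ such that, for $1\le u\le c_0\sqrt b$, some law $\nu$ on $\{0,\dots,b\}$ has mean at least $b-C\sqrt b/u$ and satisfies $e(\nu,d)\le Cu\eta_2$ whenever $d\ge\log^2b$.*

*Proof.* We first construct one layer. Take integers $\beta\ge1$ and $M\ge6\sqrt\beta$. Let $Y$ be uniform on $\{1,\dots,M\}$ with probability $p$, and zero otherwise. With $\ell=\mathbb EY$, the count $\beta-Y$ is $2$-matched exactly when
$$\ell\big((2M+4)/3-\ell\big)=\beta .$$
By continuity there is a solution with $0<\ell\le3\beta/M\le\sqrt\beta/2$. It has $p\le6\beta/M^2$ and mean $\lambda\ge\beta/2$.

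In Lemma 3.3, at most $M$ values $v<\lambda$ have $\rho(v)>0$. Each has mass $p/M$ and $\rho(v)\le pM$. So this layer satisfies
$$\Gamma_2\le C\beta^2+2pM^4\le C\beta M^2 .$$

Now put $R=\lfloor2\log_2u\rfloor$ and $b_t=\lfloor b/2^t\rfloor$. For $1\le t\le R$, take independent layers with
$$\beta_t=b_{t-1}-b_t,\qquad M_t=\lceil6u2^{-t/4}\sqrt{\beta_t}\rceil .$$
Add an independent count from Lemma 3.7, with $j=2$ and $\beta=b_R$.

A single layer may be negative. However, $\sum_tM_t\le Cu\sqrt b\le b/2\le\beta_1$ when $c_0$ is small, so the sum of layers $1,\dots,t$ is always nonnegative. The total count thus lies in $\{0,\dots,b\}$. Its mean falls short of $b$ by at most
$$C\sqrt{b_R}+\sum_t3\beta_t/M_t\le C\sqrt b/u .$$

Make the count from Lemma 3.7 Poisson, at cost $C\eta_2$. Then replace layers $R,R-1,\dots,1$ in turn. At layer $t$, condition on layers $1,\dots,t-1$ and use their sums as the offsets in Lemma 3.2. The parts already replaced give $\alpha\ge c\beta_t$. This step costs at most $C\eta_2M_t/\sqrt{\beta_t}\le Cu2^{-t/4}\eta_2$, and these costs sum to $Cu\eta_2$. ∎

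*Proof of the upper bounds in Theorems 3.1 and 3.2.* In each case we supply a law for Lemma 3.1. Its additional cost $O(\sqrt T)$ is absorbed by the claimed bound.

*Theorem 3.2(b).* Take a law attaining $\lambda_{b,j}$, and retain each unit of the count independently with probability $1-\delta$. This multiplies the $l$th factorial moment by $(1-\delta)^l$, so the result is $j$-matched. It is positive on $\{0,\dots,j\}$, because the original law has a positive $j$th factorial moment. Lemma 3.5 gives error $O(\eta_j)\to0$. Let $\delta\to0$.

*Theorem 3.2(a).* Add a count from Lemma 3.7, with $j=2J$ and $\beta=\lfloor\delta b\rfloor$, to one from Lemma 3.6 with $\beta=b-\lfloor\delta b\rfloor$. By Lemma 3.2 the error is $O(\eta_{2J})\to0$ for fixed $\delta$. The mean is at least $b-(\zeta_J+\delta+C\sqrt\delta)\sqrt b$, where $C$ does not depend on $\delta$. Let $\delta\to0$.

*The order in Theorem 3.1.* Note that $\sqrt{kT/\tau}=n\sqrt{kb/d}$. For bounded $b$, use $L\le T$. Otherwise apply Lemma 3.8 with $u=\min\{c_0\sqrt b,\ c\sqrt{d/k}\}$, taking $c$ small enough for error $\varepsilon/2$. If $c\sqrt{d/k}<1$, then $k=\Theta(d)$, and Lemma 3.7 with $j=3$ gives the required cost $O(n\sqrt b)$.

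*The constant in Theorem 3.1.* Here $kb\ll d$. By passing to subsequences, assume that $b$ is fixed or tends to infinity. The case $b=1$ is trivial. For fixed $b\ge2$, the law with mass $1/b$ at zero and the rest at $b$ is $2$-matched. Thus $\lambda_{b,2}\ge b-1$, and the first case applies.

Let $b\to\infty$. Lemma 3.8 with $u=c_0\sqrt b$ gives a law $\nu'$ with mean at least $b-C_1$. Fix $\theta\le1/(2C_1+2)$. Let $\nu$ consist of $\theta\nu'$, an extra mass $\theta/b^2$ at each of $0,\dots,b-1$, an extra mass $p$ at zero, and the remaining mass at $b$. Its shortfall is at most $(C_1+1)\theta+pb$.

At $p=0$ its variance is at most $b/2$, which is below its mean. At $p=1/b$ its variance is at least $b+\theta b/3-4>b$. So some $p\le1/b$ makes $\nu$ $2$-matched, with shortfall at most $1+(C_1+1)\theta\le2$.

For $v<\lambda$, the quantity $\rho(v)$ is at most this shortfall. Lemma 3.3 therefore gives $\Gamma_2(\nu)=O(b^3)$. By Lemmas 3.4 and 3.8, $e(\nu,d)=O(\sqrt{kb/d})\to0$. Let $\theta\to0$. ∎

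### 3.3 Limits on Every Converter

The hard instances group the days by hidden labels. As in work on sample amplification (Axelrod et al., 2020), the output is checked by a test that knows the instance.

Give the days IID labels $c_1,\dots,c_n\in\mathbb Z_k$. Let $d_c$ be the number of days with label $c$, and suppose that every nonzero $d_c$ is at least $d$ with probability $1-o(1)$. Consider a test that sees $(d_c)$ and a vector $(M_c)$. Define

- $p_0$, its rejection probability when $(M_c)$ is multinomial with $m$ trials and probabilities $(d_c/n)$;
- $p(N)$, its rejection probability when $M_c=\sum_{i:c_i=c}N_i$, for a fixed $N\in\{0,\dots,b\}^n$ with sum $m$.

Both probabilities average over the labels.

**Lemma 3.9.** *If some converter outputs $m$ events with error at most $\varepsilon$, then $\min_Np(N)\le p_0+\varepsilon+o(1)$.*

In other words, an arbitrary converter does no better than one that chooses its counts without seeing the labels.

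*Proof.* Let $x$ be uniform on $Q$ inputs. Choose independent uniform shifts $\phi(x)\in\mathbb Z_k$ and independent uniform values $\xi(x,a)\in\{1/Q,\dots,1\}$. Set $\pi_i(x)=c_i+\phi(x)$ and $r_a=\xi(x,a)$. This instance is admissible with probability $1-o(1)$.

Give an event the label $a-\phi(x)$. Reject a list if it repeats an input, contains an event not of the form $(x,a,\xi(x,a))$, or has label counts that the test rejects. Averaged over instances, an IID list is rejected with probability at most $p_0+T^2/Q$.

The logged inputs are distinct with probability at least $1-T^2/Q$. On that event, the logged actions and rewards are uniform whatever the labels are. So the labels are independent of the log and the output. Condition on the log and the output.

- An output that repeats an input or changes a logged reward is rejected.
- An output containing an unlogged pair $(x,a)$ is rejected with probability at least $1-1/Q$.
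- Any other output selects $N_i\le b$ distinct events from day $i$. It is rejected with probability $p(N)$.

On each admissible instance, the two rejection probabilities differ by at most $\varepsilon$. Average over instances and let $Q\to\infty$. ∎

From now on, write $\lambda=m/n$ and $\ell=b-\lambda$, so that the cost is $n\ell$. For a count vector $N$ with mean $\lambda$, put
$$y_i=\frac{N_i-\lambda}{\sqrt\lambda},\qquad w_i=\sqrt d\,\big(e^{y_i/\sqrt d}-1\big).$$
A bar denotes an average over days. Since $N_i^2\le bN_i$,
$$\overline{y^2}\le\ell.\tag{3}$$
The passage from $y_i$ to $w_i$ limits the effect of rare, very small counts. The next lemma shows that moment matching is necessary after this change.

**Lemma 3.10.** *Fix $j$ and $B$. Suppose $n$ and $k$ exceed suitable constants, and a converter with error at most $1/4$ has $\lambda\ge1/B$ and $\ell\le B\sqrt\lambda$. Let $V$ be a standardized Poisson variable with parameter $\lambda$. Then some $N\in\{0,\dots,b\}^n$ with mean $\lambda$ satisfies*
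$$\overline{w^r}=\mathbb EV^r+O\big(\sqrt{d^{\,r-2}/k}+d^{-1/2}\big),\qquad1\le r\le j .$$

*Proof.* Put $\kappa=\lfloor k/3\rfloor$ and $q=2\tau$. Use each label $1,\dots,\kappa$ with probability $q$, and label $0$ with the remaining probability, which is at least $1/3$. Since $d\ge\log^2T$, with probability $1-o(1)$ we have $d_0\ge d$ and $d\le d_c\le4d$ for $1\le c\le\kappa$.

Let $s=(\lambda d)^{-1/2}$ and $u_r=e^{rs}-1$. For $1\le c\le\kappa$, define
$$Z_c=s(M_c-\lambda d_c),\qquad Y_{c,r}=\exp(rsM_c-\lambda d_cu_r),\qquad W_r=\frac1\kappa\sum_{c=1}^\kappa Y_{c,r}.$$
Reject if at least half of the $|Z_c|$ exceed $20$, or if $|W_r-1|>K/\sqrt\kappa$ for some $r\le j$.

*Multinomial counts.* Condition on labels satisfying the bounds above, and put $q_c=d_c/n$. Then $\mathbb EZ_c^2\le4$, so the first condition has probability at most $0.02$. Also,
$$\mathbb EY_{c,r}=(1+q_cu_r)^me^{-mq_cu_r}=1+O(1/\kappa),\qquad\mathbb EY_{c,r}^2\le e^{mq_cu_r^2}\le C .$$
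For distinct labels the covariance is nonpositive, because $1+q_cu_r+q_{c'}u_r\le(1+q_cu_r)(1+q_{c'}u_r)$. Hence $\mathbb E(W_r-1)^2\le C/\kappa$. A large constant $K$ gives $p_0\le0.1$. By Lemma 3.9, we may fix $N$ with $p(N)\le0.4$.

*The counts $N$.* Put $z_i=y_i/\sqrt d$, so that $Z_c=\sum_iz_iI(c_i=c)$. The test accepts with probability at least $0.6$, so $\Pr(|Z_1|\le20)\ge0.3$ by symmetry.

Esseen's (1968) inequality states that, for independent variables $X_i$ with independent copies $X_i'$,
$$\sup_t\Pr\Big(t\le\sum_iX_i\le t+1\Big)\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2\}\Big)^{-1/2}.$$
Applied to $Z_1$, it gives $q\sum_i\min\{1,z_i^2\}\le C$.

Fix $r$. Let $t_r=\lambda(u_r-rs)=O(1/d)$ and $g_i=e^{rz_i-t_r}$. Since $z_i\le B/\sqrt d$, we have $0<g_i\le2$ and
$$q\sum_i(g_i-1)^2\le C .\tag{4}$$
Now $Y_{c,r}=\prod_{i:c_i=c}g_i$ has mean $A=\prod_i(1+q(g_i-1))$. By (4), its second moment is at most $A^2\exp(2q\sum_i(g_i-1)^2)\le CA^2$. For $c\ne c'$,
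$$\mathbb EY_{c,r}Y_{c',r}=\prod_i\big(1+2q(g_i-1)\big)\le A^2 .$$
Therefore $|W_r/A-1|\le C/\sqrt\kappa$ with probability at least $1/2$. This event intersects the event that the test accepts. For large $\kappa$, it follows that $\log A=O(\kappa^{-1/2})$.

By (4) again, $\log A=2d(\bar g-1)+O(q)$. Since $q\le1/\kappa$, we conclude that
$$\overline{e^{rz}}=e^{t_r}+O\Big(\frac1{d\sqrt k}\Big)=\mathbb Ee^{rV/\sqrt d}+O\Big(\frac1{d\sqrt k}\Big).$$
Expanding $(e^z-1)^r$ gives
$$\overline{w^r}=\mathbb E\big[\sqrt d\,(e^{V/\sqrt d}-1)\big]^r+O\big(\sqrt{d^{\,r-2}/k}\big).$$
The expectation is $\mathbb EV^r+O(d^{-1/2})$, because $\mathbb Ee^{|V|}$ is bounded uniformly over $\lambda\ge1/B$. ∎

*Proof of the lower bounds in Theorems 3.1 and 3.2.* Whenever Lemma 3.10 applies, $N_i\le b$ gives
$$w_i\le\omega:=\sqrt d\,\big(e^{\ell/\sqrt{\lambda d}}-1\big)=(1+o(1))\,\ell/\sqrt\lambda .$$

*Theorem 3.2(a).* We may assume $\ell\le\zeta_J\sqrt b$, so that $\lambda/b\to1$. Since $k\gg d^{2J-3}$, the first $2J-1$ moments of $w$ converge to those of $G$. The polynomial $f(t)=\mathrm{He}_J(t)/(t-\zeta_J)$ has degree $J-1$, so orthogonality gives $\mathbb E(G-\zeta_J)f(G)^2=0$. Thus
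$$0\le\overline{(\omega-w)f(w)^2}=(\omega-\zeta_J)\,\mathbb Ef(G)^2+o(1).$$
Hence $\ell\ge(\zeta_J-o(1))\sqrt b$.

*Theorem 3.2(b).* Suppose $\lambda\to\lambda_*>\lambda_{b,j}$ along a subsequence. The $y_i$ are bounded, so $w_i-y_i\to0$ uniformly. Since $k\gg d^{j-2}$, Lemma 3.10 shows that any limit of the empirical laws of $N$ is $j$-matched with mean $\lambda_*$. This contradicts the definition of $\lambda_{b,j}$.

*The constant in Theorem 3.1.* Suppose $\ell\le1-\delta$ along a subsequence. Then $\lambda\ge\delta b$, and $|y_i|/\sqrt d\le\sqrt{b/(\delta d)}\to0$. So $w_i=(1+o(1))y_i$ uniformly. Lemma 3.10 gives $\overline{y^2}\to1$, contradicting (3).

*The order in Theorem 3.1.* We must show that $\ell\ge c(1+\sqrt{kb/d})$. Since $k\le d$, we may assume $\ell\le\sqrt b/2$. Then $\lambda\ge b/2$.

First use two labels, giving label $1$ probability $2\tau$. Define $Z_1$ as in Lemma 3.10, and reject when $Z_1\le0.1$. For multinomial counts, $Z_1$ is asymptotically centered normal with variance at least $1-o(1)$. So $p_0\le0.55$ for large $n$.

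For any fixed $N$, inequality (3) gives $\mathbb EZ_1^2\le2\ell$. Also $Z_1\le4\ell\sqrt{d/\lambda}$ whenever $d_1\le4d$. If either $\ell\le c$ or $\ell\le c\sqrt{b/d}$, with $c$ small, then $p(N)\ge0.9$ for every $N$. This contradicts Lemma 3.9. We have obtained the term $n$ for all $k$, and the whole bound for bounded $k$.

For large $k$, apply Lemma 3.10 with $j=3$, and put $U_i=\omega-w_i\ge0$. Since $w_i\ge y_i$ and $\bar y=0$, we have $\bar U\le\omega\le1$. The lemma gives
$$\overline{U^2}\ge\overline{w^2}-\bar w^{\,2}\ge\tfrac12,\qquad\overline{U^3}\le C\sqrt{d/k}.$$
By Cauchy–Schwarz, $(\overline{U^2})^2\le\bar U\cdot\overline{U^3}$. Therefore $\omega\ge c\sqrt{k/d}$, and $\ell\ge c\sqrt{kb/d}$. ∎

## 4 Worked Examples

Let $k=1/\tau=\lfloor n^\alpha\rfloor$, and let $b$ grow polynomially with $n$. The theorems give the following costs.

| Range of $\alpha$ | Limit of $L/\sqrt{nT}$ |
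|---|---|
| $(0,1/2)$ | $0$ |
| $(1/2,3/4)$ | $1$ |
| $(3/4,5/6)$ | $\sqrt3\approx1.73$ |
| $(5/6,7/8)$ | $\sqrt{3+\sqrt6}\approx2.33$ |

In these units, plain Poissonization costs order $\sqrt{\log n}$ in every row.

For short days, take $b=4$. A matched count must give nonnegative expectation to $N(4-N)$, $N(N-1)(4-N)$ and $N(N-1)(N-2)(4-N)$. These conditions give $\lambda_{4,2}\le3$, $\lambda_{4,3}\le2$ and $\lambda_{4,4}\le1$. Each bound is attained by the law shown below.

| Range of $\alpha$ | Extremal count law | Limiting fraction of the log retained |
|---|---|---|
| $(0,1/2)$ | $0$ or $4$, with probabilities $1/4,\ 3/4$ | $3/4$ |
| $(1/2,2/3)$ | $1$ or $4$, with probabilities $2/3,\ 1/3$ | $1/2$ |
| $(2/3,3/4)$ | $\chi_1$ with $j=4$ | $1/4$ |

## 5 Conclusion

Implicit exploration can be turned into random exploration without estimating the logging policies or even reading the events. The optimal cost is set by how many moments of the daily counts the pooled log reveals. The same converters serve every downstream algorithm.

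The lower bounds concern this general conversion, and their instances use real-valued rewards. They do not imply that a particular task, such as estimating one policy's value, must pay the same cost. We have not determined the leading constant at the jumps of the staircase. We also assumed known days of equal length and, like Strehl, Langford and Kakade, policies that do not depend on the logged data. The cost of conversion when the times of the policy changes are unknown remains open.
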